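\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Multiplier rules without Slater points\\
for programs in Lebesgue spaces: how much integrability is lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study programs in $L^p(\mu)$ with pointwise bounds $x_a<x_b$ and finitely many
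linear constraints, where $1<p\le\infty$ and $\mu$ is finite and nonatomic.
Wachsmuth showed that Lagrange multipliers exist for all objectives only if there
is a Slater point. We ask whether an extended optimality system, in the spirit of
Ramana's dual, can avoid this condition. We admit every rule which is pointwise,
closed, jointly convex in the gradient and the multipliers, sufficient for
first-order optimality, and necessary when a Slater point exists.
If its finitely many multiplier functions lie in $L^q(\mu)$, $1/p+1/q=1$,
then a Slater point remains necessary, for every constraint system and at every
feasible point. The exponent is sharp: each fixed constraint system is handled by
some such rule with multipliers in $L^r(\mu)$ for all $r<q$.
For two or more linear constraints, no rule with finitely many scalar multipliers
handles all constraint systems, whatever $r>0$ is chosen.
With merely measurable multipliers, one rule does.
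\end{abstract}

\noindent\textbf{MSC:} 49K27, 90C46

\section{Introduction}
The subject of this note is the program
\begin{equation}\label{eq:P}
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{s.t.}\quad & x_a\le x\le x_b\quad\text{$\mu$-a.e.},
&\dual{g_i}{x}&\le b_i\quad(1\le i\le n),\\
&&\dual{g_i}{x}&= b_i\quad(n< i\le s)
\end{aligned}
\end{equation}
in $L^p(\mu)$. Here, $\mu$ is $\sigma$-finite and nonatomic, $1<p\le\infty$, and
$x_a<x_b$. We write $q$ for the conjugate exponent.
A \emph{Slater point} is a feasible point $\hat x$ with $x_a<\hat x<x_b$ a.e.
Wachsmuth \cite{W} proved that a Slater point yields Lagrange multipliers.
He also proved a converse: if there is no Slater point, then each feasible point
minimizes some linear objective for which the KKT conditions have no solution.

This converse concerns one particular optimality system.
The KKT conditions can fail in semidefinite programming as well, but there they can
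be repaired. Ramana \cite{R} added further multipliers and obtained a closed convex
system which needs no constraint qualification.
We determine how far such a repair is possible for \eqref{eq:P}.

By a \emph{pointwise rule} we mean a condition
\[
\bigl(f'(\bar x)(\omega),\,\theta,\,w(\omega)\bigr)\in R(d(\omega))
\qquad\text{for a.e.\ }\omega .
\]
The unknowns are a global multiplier $\theta$ from a normed space and a finite
tuple $w$ of multiplier functions. The vector $d(\omega)$ lists the constraint
data and the value of $\bar x$ at $\omega$. The sets $R(d)$ are closed and may depend
on $d$ in any way. The rule is \emph{convex} if these sets are convex.
It is \emph{$L^r$-admissible} if its solvability with $w\in L^r$ always implies
first-order optimality, and is equivalent to it whenever there is a Slater point.
The KKT conditions are the simplest example. Our results are as follows.
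\begin{enumerate}[label=(\alph*)]
\item \emph{In $L^q$, the Slater condition cannot be weakened.}
Take any convex $L^q$-admissible rule, any constraint system without a Slater point,
and any feasible point $\bar x$. Then the rule has no solution with $w\in L^q$ for a
residual set of the linear objectives minimized by $\bar x$
(Theorem~\ref{thm:main}). This is our main result.
\item \emph{The exponent $q$ is sharp.}
If $\mu$ is finite, each constraint system has a convex rule, admissible for every
exponent, which characterizes its first-order optimal points with $w\in L^r$ for all
$r<q$ (Theorem~\ref{thm:tailored}).
\item \emph{The rule in {\rm(b)} must depend on the system exactly if $s\ge2$.}
Let $\mu$ be finite, $s\ge2$ and $r>0$. Every $L^r$-admissible rule with
finite-dimensional $\theta$, convex or not, fails at the minimizer of some problem
with bounded data (Theorem~\ref{thm:universal}). Theorem~\ref{thm:nonlocal} is a
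counterpart for closed conditions which are not pointwise.
\item \emph{Measurable multipliers suffice.}
If no integrability of $w$ is required, one convex rule with finite-dimensional
$\theta$ works for all constraint systems (Theorem~\ref{thm:L0}).
\end{enumerate}
Statement (a) does need that the rule is pointwise and that it is convex jointly in
the gradient and the multipliers, see Section~\ref{sec:example}.

The idea behind (a) is the following. Without a Slater point, all feasible points
agree on a set of positive measure, and the rule has to accept arbitrary gradients
there. We test it with high, thin spikes of fixed $L^q$-norm.
By Baire's theorem, $\theta$ stays bounded and $w$ grows at most linearly with the
height of the spike. Hence $R(d(\omega))$ has a recession direction whose
$\theta$-component vanishes. Since $\theta$ is the only link between different points
$\omega$, this direction is still available after the constraints have been changed
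elsewhere. There it makes the rule accept a point which is not optimal.

The closest earlier result is \cite[Theorem~4.5, Corollary~4.6]{W}, which gives the
failure in (a) for the KKT conditions. Its proof uses their explicit form,
whereas we know nothing about $R(d)$ beyond closedness and convexity.
The sufficiency of Slater points is also an instance of the duality theory of
Borwein and Lewis \cite{BL}.
Our positive results rest on the facial reduction of Borwein and Wolkowicz \cite{BW}.
Its relation to extended duals in finite dimensions is explained in \cite{RTW,P},
and multipliers of several orders of magnitude occur in Kortanek's perfect
duality \cite{Ko}. The use of spikes is borrowed from the proof of the growth
condition for superposition operators \cite{Kr}.
A different way around constraint qualifications is offered by asymptotic KKT
conditions, see \cite{BKMW}; these use whole sequences of possibly unbounded
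multipliers. We know of no earlier result for \eqref{eq:P} which excludes an entire
class of optimality systems.

\section{Preliminaries}
\begin{assumption}[Standing assumption]
The measure space $(\Omega,\Sigma,\mu)$ is $\sigma$-finite and nonatomic with
$\mu(\Omega)>0$. We fix $p\in(1,\infty]$, its conjugate exponent $q\in[1,\infty)$,
and integers $s\ge1$ and $0\le n\le s$.
\end{assumption}
We write $\dual{u}{x}=\int_\Omega ux\dmu$ and $\|\cdot\|_q$ for the norm of
$L^q(\mu)$. The space of real-valued measurable functions is $L^0(\mu)$, and
$t^\pm=\max\{\pm t,0\}$.

\subsection{Lagrange multipliers}
A \emph{system} consists of measurable bounds $x_a,x_b\colon\Omega\to[-\infty,\infty]$
with $x_a<x_b$ a.e., of $g=(g_1,\dots,g_s)\in L^q(\mu)^s$ and of $b\in\R^s$.
Let $F\subset L^p(\mu)$ be the feasible set of \eqref{eq:P}.
For $\bar x\in F$, the closed convex cone
\[
\OO(\bar x):=\{c\in L^q(\mu)\mid \dual{c}{x-\bar x}\ge0\ \ \forall x\in F\}
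\]
consists of the linear objectives minimized by $\bar x$.
First-order optimality means $f'(\bar x)\in\OO(\bar x)$, where for $p=\infty$ we only
consider derivatives in $L^1(\mu)$. From now on we write $c$ in place of $f'(\bar x)$.
We further associate with $\bar x$ the objects
\begin{gather*}
\sigma:=\chi_{\{\bar x=x_a\}}-\chi_{\{\bar x=x_b\}},
\qquad C(\omega):=\{t\sigma(\omega)\mid t\ge0\},\\
\Lambda:=\{\lambda\in\R^s\mid \lambda_i\ge0,\
\lambda_i(\dual{g_i}{\bar x}-b_i)=0\ \ \forall i\le n\}.
\end{gather*}
For every $x\in F$ we have
\begin{equation}\label{eq:signs}
\eta\,(x-\bar x)(\omega)\ge0\quad\forall\eta\in C(\omega)\ \text{ a.e.},
\qquad
\dual{\lambda^\top g}{x-\bar x}=\lambda^\top(\dual{g}{x}-b)\le0
\quad\forall\lambda\in\Lambda.
\end{equation}
We take two facts from \cite[Theorem~3.3, Lemma~4.3]{W}.

\begin{theorem}\label{thm:W}
Let $\bar x\in F$.
\begin{enumerate}[label=\textup{(\roman*)}]
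\item If there is a Slater point, then for each $c\in\OO(\bar x)$ there is
$\lambda\in\Lambda$ with $c+\lambda^\top g\in C$ a.e.
\item If there is no Slater point, then there is $\lambda\in\Lambda$ such that
$\lambda^\top g\in C$ a.e.\ and $\lambda^\top g\ne0$ in $L^q(\mu)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:fixed}
Let $\bar x\in F$, $\lambda\in\Lambda$ and $\zeta:=\lambda^\top g\in C$ a.e.
Then every $x\in F$ equals $\bar x$ a.e.\ on $\{\zeta\ne0\}$, and the hypotheses on
$\lambda$ remain true if $\bar x$ is replaced by $x$.
\end{lemma}
\begin{proof}
By \eqref{eq:signs}, the function $\zeta(x-\bar x)$ is nonnegative, and its integral
is the sum of the nonpositive numbers $\lambda_i(\dual{g_i}{x}-b_i)$.
Hence the function and all these numbers vanish.
\end{proof}

\subsection{Pointwise rules}
The \emph{datum} of a system and a feasible point $\bar x$ at $\omega$ is
\[
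d(\omega):=\bigl(x_a(\omega),\,x_b(\omega),\,\bar x(\omega),\,g(\omega),\,b,\,
\dual{g}{\bar x}\bigr).
\]
It belongs a.e.\ to the set $D$ of all
$(\xi_a,\xi_b,\xi,\gamma,b,e)\in[-\infty,\infty]^2\times\R\times(\R^s)^3$
with $\xi_a\le\xi\le\xi_b$, $\xi_a<\xi_b$, $e_i\le b_i$ for $i\le n$, and $e_i=b_i$
for $i>n$. Both $C(\omega)$ and $\Lambda$ are determined by $d(\omega)$.

\begin{definition}
A \emph{(pointwise) rule} consists of a normed space $\Theta$, an integer $l\ge0$
and closed sets $R(d)\subset\R\times\Theta\times\R^l$, $d\in D$.
It is \emph{convex} if all $R(d)$ are convex.
Given a system and $\bar x\in F$, a \emph{certificate} for $c\in L^q(\mu)$ is a pair
$(\theta,w)\in\Theta\times L^0(\mu)^l$ with
\[
(c(\omega),\theta,w(\omega))\in R(d(\omega))
\qquad\text{for all $\omega$ outside a null set}.
\]
For $r\in[0,\infty]$, it is an \emph{$L^r$-certificate} if $w\in L^r(\mu)^l$.
\end{definition}

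\begin{definition}
A rule is \emph{$L^r$-admissible} if the following holds for all systems,
all $\bar x\in F$ and all $c\in L^q(\mu)$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} If $c$ has an $L^r$-certificate, then $c\in\OO(\bar x)$.
\item\label{A2} If $c\in\OO(\bar x)$ and there is a Slater point, then $c$ has an
$L^r$-certificate.
\end{enumerate}
\end{definition}

The map $d\mapsto R(d)$ need not even be measurable. Thus a rule may refer to active
sets or to signs of the data, and it may contain infinitely many conditions.
By \eqref{eq:signs} and Theorem~\ref{thm:W}, the KKT conditions
$\lambda\in\Lambda$, $c+\lambda^\top g=w\in C$ form a convex $L^q$-admissible rule.

\section{Multipliers of lower integrability}
This section contains the positive results. We begin by iterating
Theorem~\ref{thm:W}, which amounts to facial reduction.

\begin{lemma}\label{lem:facial}
For each system with $F\ne\emptyset$ there are $\lambda_1,\dots,\lambda_s\in\R^s$
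with the following property. Put $\zeta_i:=\lambda_i^\top g$, $\Omega_0:=\Omega$ and
$\Omega_i:=\Omega_{i-1}\cap\{\zeta_i=0\}$. Then, for every $\bar x\in F$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lambda_i\in\Lambda$ and $\zeta_i\in C$ a.e.\ on $\Omega_{i-1}$ for
$i=1,\dots,s$,
\item for each $c\in\OO(\bar x)$ there is $\lambda_{s+1}\in\Lambda$ with
$c+\lambda_{s+1}^\top g\in C$ a.e.\ on $\Omega_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that all feasible points agree a.e.\ outside $\Omega_{i-1}$, which is true
for $i=1$. Their restrictions to $\Omega_{i-1}$ then form the feasible set of a
reduced system on $\Omega_{i-1}$ with a shifted right-hand side.
The reduction changes neither $\Lambda$ nor $C$.
If $\Omega_{i-1}$ is a null set or the reduced system has a Slater point, we put
$\lambda_i:=0$. Otherwise, we take $\lambda_i$ from Theorem~\ref{thm:W}(ii), applied
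to the reduced system at one feasible point. By Lemma~\ref{lem:fixed}, (i) holds for
this $i$ at every feasible point, and all feasible points agree a.e.\ outside
$\Omega_i$.

Each step of the second kind lowers the dimension of the span of the restricted
functions $g_1,\dots,g_s$. If all $s$ steps are of this kind, then $g=0$ a.e.\ on
$\Omega_s$, so the conclusion of Theorem~\ref{thm:W}(ii) is impossible there.
In any case, $\Omega_s$ is a null set or the reduced system on $\Omega_s$ has a
Slater point. Now (ii) follows from Theorem~\ref{thm:W}(i).
\end{proof}

The conditions in Lemma~\ref{lem:facial} are not closed, because the sets $\Omega_i$
depend on the multipliers. To obtain a rule, we choose \emph{weights} $a_{k,i}$,
$k\ge1$, such that
\begin{equation}\label{eq:weights}
a_{k,s+1}=1,\qquad a_{k,i}\ge k\,a_{k,i+1}\quad(i=1,\dots,s).
\end{equation}
With $\theta=(\lambda_1,\dots,\lambda_{s+1})$ and $l=1$, we require
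\begin{equation}\label{eq:rule}
\lambda_1,\dots,\lambda_{s+1}\in\Lambda,
\qquad
k\,\dist\Bigl(c+\sum_{i=1}^{s+1}a_{k,i}\lambda_i^\top g,\;C\Bigr)\le w
\quad\forall k\ge1.
\end{equation}
For each datum, this describes a closed convex cone of triples $(c,\theta,w)$.

\begin{theorem}\label{thm:L0}
For all weights satisfying \eqref{eq:weights}, the convex rule \eqref{eq:rule} is
$L^r$-admissible for every $r\in[0,\infty]$. For every system and every
$\bar x\in F$, a function $c\in L^q(\mu)$ belongs to $\OO(\bar x)$ if and only if it
has an $L^0$-certificate.
\end{theorem}
\begin{proof}
We write $\zeta_i:=\lambda_i^\top g$ for $i\le s$ and
$\zeta_{s+1}:=c+\lambda_{s+1}^\top g$.
Suppose that $c$ has a certificate, let $x\in F$ and put $y:=x-\bar x$.
By \eqref{eq:signs},
\[
\sum_{i=1}^{s+1}a_{k,i}\,\zeta_i\,y\ge-\frac{w|y|}{k}
\qquad\text{a.e., for all }k\ge1.
\]
Assume that $\zeta_jy=0$ a.e.\ for all $j<i$. Dividing by $a_{k,i}\ge1$ and letting
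$k\to\infty$ gives $\zeta_iy\ge0$ a.e. If $i\le s$, then $\dual{\zeta_i}{y}\le0$ by
\eqref{eq:signs}, hence $\zeta_iy=0$ a.e. By induction we reach $\zeta_{s+1}y\ge0$
a.e., and so $\dual{c}{y}\ge\dual{\zeta_{s+1}}{y}\ge0$. This proves \ref{A1}.
For \ref{A2}, use Theorem~\ref{thm:W}(i) with $\lambda_1=\dots=\lambda_s=0$ and $w=0$.

Finally, let $c\in\OO(\bar x)$ and take the multipliers from Lemma~\ref{lem:facial}.
On $\Omega_s$, all distances in \eqref{eq:rule} vanish.
At a.e.\ point of $Z_i:=\Omega_{i-1}\setminus\Omega_i$ we have
$\zeta_1=\dots=\zeta_{i-1}=0$ and $\zeta_i\in C\setminus\{0\}$.
By \eqref{eq:weights}, only finitely many of the distances are nonzero there.
Thus the supremum over $k$ of the left-hand side in \eqref{eq:rule} is finite a.e.,
and it can serve as $w$.
\end{proof}

If the weights are adapted to the system, this multiplier misses $L^q(\mu)$ by at
most a logarithm.

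\begin{theorem}\label{thm:tailored}
Let $\mu$ be finite.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each system there are weights such that, for all $\bar x\in F$, every
$c\in\OO(\bar x)$ has a certificate for \eqref{eq:rule} with $w\in L^r(\mu)$ for all
$r<q$.
\item If $s=1$, there is one convex rule with $\Theta=\R^2$ and $l=1$,
$L^r$-admissible for all $r$, which has this property for all systems.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume $F\ne\emptyset$ and keep the notation of the previous proof.
Put $\pi_k:=\sum_{j\le s}a_{k,j}\zeta_j$. Define
$\delta_k:=(2^k-\sign(\zeta_i)\pi_k)^+$ on $Z_i$ and $\delta_k:=0$ on $\Omega_s$.
On $Z_i$ we have
\[
\delta_k=\Bigl(2^k-a_{k,i}|\zeta_i|
-\sign(\zeta_i)\sum_{i<j\le s}a_{k,j}\zeta_j\Bigr)^+ .
\]
This does not involve $a_{k,1},\dots,a_{k,i-1}$. By dominated convergence, it tends
to zero in $L^q(Z_i)$ as $a_{k,i}\to\infty$. Hence we can choose
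$a_{k,s},\dots,a_{k,1}$, in this order, such that \eqref{eq:weights} holds and
$\|\delta_k\|_q\le2^{-k}$. The choice depends neither on $\bar x$ nor on $c$.

Since $\sigma=\sign(\zeta_i)$ a.e.\ on $Z_i$, we get
$\dist(\zeta_{s+1}+\pi_k,C)\le(|\zeta_{s+1}|-2^k)^++\delta_k$ a.e.\ on $\Omega$.
Therefore, \eqref{eq:rule} holds with
\[
w:=|\zeta_{s+1}|\log_2(1+|\zeta_{s+1}|)+\sum_{k\ge1}k\,\delta_k .
\]
The first term is in $L^r(\mu)$ for all $r<q$, and the second is in $L^q(\mu)$.

(ii) Replace $a_{k,1}\lambda_1g$ in \eqref{eq:rule} by $2^k\lambda_1\sign(g)$.
The functions $\lambda_1\sign(g)$ and $\lambda_1g$ have the same sign, so the proof
of \ref{A1} and \ref{A2} is unchanged. In Lemma~\ref{lem:facial} we can scale to
$\lambda_1\in\{-1,0,1\}$. Then the estimate in (i) holds with $\delta_k=0$.
\end{proof}

\section{Necessity of Slater points for convex rules}
We now show that the logarithmic loss in Theorem~\ref{thm:tailored} cannot be
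removed altogether for any system without a Slater point.
In this section, a convex rule, a system and $\bar x\in F$ are fixed.
A \emph{free direction} is a pair $(E,v)$, where $E\subset\{\sigma\ne0\}$ is
measurable with $0<\mu(E)<\infty$, the function $v\colon E\to\R^l$ is bounded and
measurable, and
\begin{equation}\label{eq:free}
R(d(\omega))+\bigl(-\sigma(\omega),\,0,\,v(\omega)\bigr)\subset R(d(\omega))
\qquad\forall\omega\in E.
\end{equation}

\begin{lemma}\label{lem:nofree}
If the rule is $L^q$-admissible, there is no free direction.
\end{lemma}
\begin{proof}
Assume that $(E,v)$ is one. Choose disjoint sets $M_1,\dots,M_s\subset E$ of positive
measure whose union $M$ satisfies $\mu(E\setminus M)>0$, and a strictly positive
$y_0\in L^p(\mu)$. We modify the system on $M$. On $\Omega\setminus M$ we put
\[
\tilde g:=g,\qquad\tilde x:=\bar x,\qquad y:=\sigma\min\{y_0,(x_b-x_a)/2\},
\]
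and on $M_i$ we put
\[
\tilde g_i:=\frac1{\mu(M_i)},\qquad\tilde g_j:=0\ \ (j\ne i),\qquad
\tilde x:=\int_Mg_i\bar x\dmu,\qquad y:=-\int_{\Omega\setminus M}g_iy\dmu.
\]
On $M$, the bounds are replaced by $\pm L$ with a constant
$L>\sup_M(|\tilde x|+|y|)$. The vector $b$ is kept.
By construction, $\dual{\tilde g}{\tilde x}=\dual{g}{\bar x}$ and
$\dual{\tilde g}{y}=0$. Hence $\tilde x$ is feasible for the new system,
$\tilde x+y$ is a Slater point of it, and its datum for $\tilde x$ equals
$d(\omega)$ on $\Omega\setminus M$.

By \ref{A2}, the zero function has an $L^q$-certificate $(\tilde\theta,\tilde w)$ for
the new system at $\tilde x$. By \eqref{eq:free},
$(\tilde\theta,\tilde w+\chi_{E\setminus M}v)$ is then an $L^q$-certificate for
$c:=-\sigma\chi_{E\setminus M}$. However,
$\dual{c}{y}=-\int_{E\setminus M}|y|\dmu<0$. This contradicts \ref{A1}.
\end{proof}

For $k\ge1$, let $\OO_k$ be the set of all $c\in L^q(\mu)$ which have a certificate
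with $\|\theta\|\le k$ and $\|w\|_q\le k$.

\begin{lemma}\label{lem:spikes}
Let $Z\subset\{\sigma\ne0\}$ be measurable with $0<\mu(Z)<\infty$, let
$c_0\in L^q(\mu)$ and $\varepsilon>0$. Suppose that the closure of $\OO_k$ contains
$c_0+h$ for all $h$ which vanish outside $Z$ and satisfy $\|h\|_q\le\varepsilon$.
Then there is a free direction.
\end{lemma}
\begin{proof}
For $j\ge1$, split $Z$ into sets $Z_{j,1},\dots,Z_{j,j}$ of measure $\mu(Z)/j$ and
put $T_j:=\varepsilon\,(j/\mu(Z))^{1/q}$. Since $q<\infty$, we have $T_j\to\infty$.
The spike $T_j\sigma\chi_{Z_{j,i}}$ has norm $\varepsilon$. Hence there are
$c_{j,i}\in\OO_k$, with certificates $(\theta_{j,i},w_{j,i})$ as in the definition of
$\OO_k$, such that
\[
\|c_{j,i}-c_0+T_j\sigma\chi_{Z_{j,i}}\|_q\le\varepsilon/16.
\]
By Chebyshev's inequality, each of the two estimates
\begin{equation}\label{eq:cheb}
|c_{j,i}-c_0+T_j\sigma|\le T_j/4,
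\qquad
|w_{j,i}|\le4kT_j/\varepsilon
\end{equation}
fails on a subset of $Z_{j,i}$ of measure at most
$(\varepsilon/(4T_j))^q\le\mu(Z_{j,i})/4$.

Let $E_j$ consist of those $\omega\in Z$ at which $|c_0|\le T_j/4$ and at which,
for the index $i$ with $\omega\in Z_{j,i}$, both \eqref{eq:cheb} and the defining
inclusion of the certificate hold. Here we discard a null set for each certificate,
so that $E_j$ is measurable. For large $j$, the set $\{|c_0|>T_j/4\}$ has measure at
most $\mu(Z)/4$, and thus $\mu(E_j)\ge\mu(Z)/4$.
On $E_j\cap Z_{j,i}$ we define $\rho_j:=-\sigma c_{j,i}$, $\theta_j:=\theta_{j,i}$
and $v_j:=w_{j,i}/\rho_j$. At every point of $E_j$ we then have
\begin{equation}\label{eq:glued}
\rho_j\ge T_j/2,\qquad\|\theta_j\|\le k,\qquad|v_j|\le8k/\varepsilon,\qquad
(-\sigma\rho_j,\,\theta_j,\,\rho_jv_j)\in R(d).
\end{equation}

Let $E$ be the set of points which lie in infinitely many $E_j$.
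As $\mu(Z)<\infty$, we have $\mu(E)\ge\mu(Z)/4$.
For $\omega\in E$, let $V(\omega)$ be the nonempty compact set of cluster points of
$v_j(\omega)$, where $j$ runs through the indices with $\omega\in E_j$.
For each $u\in\R^l$, the distance from $u$ to $V(\omega)$ is the lower limit of
$|u-v_j(\omega)|$ along these indices, and so it is measurable in $\omega$.
Consequently, $V$ has a measurable selection $v$, see
\cite[Theorem~14.3, Corollary~14.6]{RW}. It is bounded by $8k/\varepsilon$.

Fix $\omega\in E$ and $z\in R(d(\omega))$, and pass to indices with $\omega\in E_j$,
$\rho_j(\omega)\ge1$ and $v_j(\omega)\to v(\omega)$.
By convexity and \eqref{eq:glued}, the set $R(d(\omega))$ contains the points
\[
\Bigl(1-\frac1{\rho_j(\omega)}\Bigr)z
+\Bigl(-\sigma(\omega),\,\frac{\theta_j(\omega)}{\rho_j(\omega)},\,v_j(\omega)\Bigr).
\]
They converge in norm to $z+(-\sigma(\omega),0,v(\omega))$.
Since $R(d(\omega))$ is closed, \eqref{eq:free} follows.
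\end{proof}

The two lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Let a convex $L^q$-admissible rule be given, with an arbitrary normed space $\Theta$.
Consider a system without a Slater point and any $\bar x\in F$.
Then the functions with an $L^q$-certificate form a meagre subset of $\OO(\bar x)$.
In particular, $\bar x$ minimizes a linear objective which has no $L^q$-certificate.
\end{theorem}
\begin{proof}
Take $\lambda$ from Theorem~\ref{thm:W}(ii) and a set
$Z\subset\{\lambda^\top g\ne0\}\cap\{\sigma\ne0\}$ of finite positive measure.
By Lemma~\ref{lem:fixed}, all feasible points agree a.e.\ on $Z$.
Hence $c_0+h\in\OO(\bar x)$ whenever $c_0\in\OO(\bar x)$ and $h\in L^q(\mu)$ vanishes
outside $Z$. By \ref{A1}, each $\OO_k$ is a subset of $\OO(\bar x)$.
If its closure had an interior point $c_0$ relative to $\OO(\bar x)$, then
Lemma~\ref{lem:spikes} would give a free direction, contrary to
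Lemma~\ref{lem:nofree}. Thus $\bigcup_k\OO_k$ is meagre in the complete metric space
$\OO(\bar x)$. The last claim follows from Baire's theorem.
\end{proof}

Together with \ref{A2}, this shows that all such rules need the same constraint
qualification.

\begin{corollary}
For every convex $L^q$-admissible rule, every system and every $\bar x\in F$, the
following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $c\in\OO(\bar x)$ has an $L^q$-certificate.
\item The system has a Slater point.
\end{enumerate}
\end{corollary}

\section{Rules for all systems}
In Theorem~\ref{thm:tailored}(i), the rule was adapted to the system.
We prove that this is unavoidable. In this section, $\mu$ is finite and $s\ge2$.

Rules may depend discontinuously on the data, and Theorem~\ref{thm:tailored}(ii)
exploits this. The next lemma, a form of W.~H.~Young's theorem on one-sided cluster
values, shows that a little continuity is always left.

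\begin{lemma}\label{lem:young}
For any countable family of functions $\Phi_i\colon(0,1)\to\R$ there are $t\in(0,1)$
and $t_j\in(0,t)$ with $t_j\to t$ and $\Phi_i(t_j)\to\Phi_i(t)$ for all $i$.
\end{lemma}
\begin{proof}
View the family as a map $\Phi$ into the metrizable space $\R^\N$, and fix a
countable base of that space. If no such sequence exists for some $t$, there are a
basic open set $U\ni\Phi(t)$ and a rational $\rho\in(0,t)$ such that $\Phi$ avoids $U$
on $(\rho,t)$. Then $t$ is the least number $t'>\rho$ with $\Phi(t')\in U$, so it is
determined by $(U,\rho)$. Hence there are only countably many such $t$.
\end{proof}

Fix a partition of $\Omega$ into sets $S_0,S_1,\dots$ of positive measure.
For $t\in(0,1)$ and numbers $\tau_j\in(0,t]$, $j\ge1$, the \emph{test problem} is
given by $x_a=\bar x=0$, $x_b=1$, $b=0$, $c=-1$, $g_i=0$ for $i>2$, and
\[
(g_1,g_2)=(-1,t)\ \text{ on }S_0,
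\qquad
(g_1,g_2)=(1,-\tau_j)\ \text{ on }S_j\quad(j\ge1).
\]
We denote its datum on $S_0$ by $d^-(t)$ and its datum on $S_j$ by $d^+(\tau_j)$.

\begin{lemma}\label{lem:test}
If $\tau_j<t$ for all $j$, then $F=\{0\}$. Otherwise, $c\notin\OO(0)$.
\end{lemma}
\begin{proof}
For any value of $n$, each $x\in F$ satisfies $\dual{g_1}{x}\le0$ and
$\dual{g_2}{x}\le0$. Therefore,
\[
\sum_{j\ge1}(t-\tau_j)\int_{S_j}x\dmu=\dual{tg_1+g_2}{x}\le0 .
\]
In the first case, $x$ vanishes outside $S_0$, and then $\dual{g_2}{x}\le0$ forces
$x=0$. If $\tau_j=t$ for some $j$, a small positive multiple of
$\chi_{S_0}/\mu(S_0)+\chi_{S_j}/\mu(S_j)$ is feasible and has a negative objective
value.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $\mu$ be finite and $s\ge2$. Consider a rule which satisfies \ref{A1} for some
$r\in[0,\infty]$. Suppose that $\Theta$ is finite-dimensional, or that the rule is
convex and $\Theta$ is separable and reflexive.
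Then, for every nondecreasing unbounded $\varphi\colon[0,\infty)\to[0,\infty)$, there
is a test problem with $F=\{0\}$ in which $c=-1$ has no certificate with
$\int_\Omega\varphi(|w|)\dmu<\infty$.
In particular, there is one in which $c$ has no $L^r$-certificate for any $r>0$.
\end{theorem}
\begin{proof}
Under either hypothesis, the sets
\[
R^\pm_t:=\{(\theta,w)\in\Theta\times\R^l\mid(-1,\theta,w)\in R(d^\pm(t))\}
\]
are weakly closed, and the closed ball $B_k\subset\Theta\times\R^l$ of radius $k$ is
compact and metrizable in the weak topology. On each $B_k$, fix a compatible metric
bounded by $1$ and a countable dense subset. For $z\in B_k$, let $\Phi_{k,z}(t)$ be
the distance from $z$ to $R^+_t\cap B_k$ in this metric, with value $2$ if the set is
empty. We apply Lemma~\ref{lem:young} to the functions $\Phi_{k,z}$ with $z$ in the
dense subsets and obtain $t$ and $(t_j)$.
Distance functions are $1$-Lipschitz in $z$, so $\Phi_{k,z}(t_j)\to\Phi_{k,z}(t)$ for
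all $z\in B_k$. It follows that if points $z_j\in R^+_{t_j}$ converge weakly along a
subsequence, then their limit belongs to $R^+_t$.

We claim that
\[
\kappa_j:=\inf\bigl\{\|\theta\|+|w^+|+|w^-|\bigm|
(\theta,w^+)\in R^+_{t_j},\ (\theta,w^-)\in R^-_t\bigr\}\in[0,\infty]
\]
tends to infinity. Otherwise, weak compactness gives $\theta$, $w^+$ and $w^-$ with
$(\theta,w^\pm)\in R^\pm_t$. The pair
$(\theta,\,w^-\chi_{S_0}+w^+\chi_{\Omega\setminus S_0})$ is then a bounded
certificate for the test problem with $\tau_j=t$ for all $j$.
This contradicts \ref{A1} and Lemma~\ref{lem:test}.

Choose $L_j\ge j$ with $\varphi(L_j)\mu(S_j)\ge1$, and pass to a subsequence of
$(t_j)$ such that $\kappa_j\ge2L_j$. The test problem with $\tau_j=t_j$ has
$F=\{0\}$. Let $(\theta,w)$ be a certificate for it, and pick $\omega_0\in S_0$ with
$(\theta,w(\omega_0))\in R^-_t$. For large $j$ we get
\[
|w|\ge\kappa_j-\|\theta\|-|w(\omega_0)|\ge L_j\qquad\text{a.e.\ on }S_j .
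\]
Hence $\int_\Omega\varphi(|w|)\dmu=\infty$.
For the last claim, take $\varphi(u)=\log(1+u)$.
\end{proof}

\begin{remark}
Smooth data do not help. Let $\Omega=(0,1)$ with the Lebesgue measure.
In the last paragraph of the proof, use the sets $S_0=[3/4,1)$ and
$S_j=(4^{-j},2\cdot4^{-j})$, and also arrange $t-t_j\le2^{-j^2}$.
By this decay, there is $\eta\in C^\infty([0,1])$ which is positive on $(0,3/4)$,
zero on $S_0$ and equal to $t-t_j$ on $S_j$. Take a smooth $g_1$ which equals $1$ on
$(0,1/2]$ and $-1$ on $S_0$, and put $g_2:=\eta-tg_1$.
Then $F=\{0\}$ as in Lemma~\ref{lem:test}, and the lower bounds for $|w|$ on $S_j$
are unchanged.
\end{remark}

The test problems also defeat conditions which contain integrals or operator
equations, provided these are closed under limits of the data.
An \emph{instance} $I$ consists of a system, a feasible point $\bar x$ and a function
$c$, where $x_a$, $x_b$, $g$ and $c$ are bounded. We put $z_I:=(c,d)$.
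To allow for discontinuous expressions, such as indicators of active sets, we fix any
countable family of functions $\Psi_i\colon\R\times D\to\R$.
We write $I_k\to I$ if $z_{I_k}\to z_I$ and, for each $i$,
$\Psi_i\circ z_{I_k}\to\Psi_i\circ z_I$, all uniformly outside a null set.

\begin{theorem}\label{thm:nonlocal}
Let $\mu$ be finite and $s\ge2$. Let $X$ be a reflexive Banach space or the dual of a
separable Banach space. Let $\mathcal R$ be a set of pairs $(I,\theta)$,
$\theta\in X$, which is sequentially closed with respect to the above convergence of
$I$ and the weak, respectively weak-$\star$, convergence of $\theta$.
Then the equivalence
\[
c\in\OO(\bar x)\quad\Longleftrightarrow\quad
\exists\,\theta\in X:\ (I,\theta)\in\mathcal R
\]
fails for some instance $I$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:young} to the functions $\Psi_i(-1,d^+(\cdot))$ and put
$t_\infty:=t$. For $\nu$ in the compact metrizable space
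$A:=\prod_{j\ge1}\{j,j+1,\dots,\infty\}$, let $I_\nu$ be the test problem with
$\tau_j=t_{\nu_j}$. Convergence in $A$ implies convergence of the instances.
Indeed, this is clear on finitely many $S_j$. For large $j$, the values of
$z_{I_\nu}$ and $\Psi_i\circ z_{I_\nu}$ on $S_j$ are close to those for $\tau_j=t$,
uniformly in $\nu$, because $\nu_j\ge j$.
Since closed balls of $X$ are sequentially compact for the convergence in question,
the sets
\[
A_k:=\{\nu\in A\mid(I_\nu,\theta)\in\mathcal R\text{ for some }\theta
\text{ with }\|\theta\|\le k\}
\]
are compact. Suppose that the equivalence always holds. By Lemma~\ref{lem:test},
$\bigcup_kA_k$ is the set of all $\nu\in A$ with finite entries.
By compactness, the $k$th entry is bounded on $A_k$, say by $N_k\ge k$.
The sequence $(N_k+1)_k$ has finite entries and lies in no $A_k$, a contradiction.
\end{proof}

\section{An example}\label{sec:example}
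We close by testing the hypotheses of Theorem~\ref{thm:main} on the system from
\cite[Section~6]{W}. Let $\Omega=(0,1)$ carry the Lebesgue measure, let $p=q=2$ and
$n=s=1$, and consider the constraints $x\ge0$ and $\int_0^1x\dmu\le0$.
Then $F=\{0\}$ and $\OO(0)=L^2(\mu)$. The KKT conditions are solvable exactly if
$c^-\in L^\infty(\mu)$.

For general systems with $n=s=1$, we extend the KKT conditions to
\[
\lambda_1,\lambda_2\in\Lambda,\qquad\lambda_1g\in C,\qquad c+\lambda_2g+u\in C,
\]
and add a condition which forces $u=0$ on $\{\lambda_1g=0\}$.
Then $u\,(x-\bar x)=0$ for all $x\in F$ by Lemma~\ref{lem:fixed}, so \ref{A1} holds.
In each of the following three cases, \ref{A2} holds with $\lambda_1=0$ and $u=0$.
\begin{enumerate}[label=(\roman*)]
\item Require $u^2\le\lambda_1|g|\,v$ with a further multiplier $v\ge0$.
This is the scalar form of the semidefinite blocks in Ramana's dual, and it gives a
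convex rule. In the example, every $c$ has the $L^1$-certificate $\lambda_1=1$,
$\lambda_2=0$, $u=-c$, $v=c^2$. An $L^2$-certificate exists exactly if
$c^-\in L^4(\mu)$. This set is larger than for the KKT conditions, but it is still
meagre, as Theorem~\ref{thm:main} demands.
\item Require $|u|\le\lambda_1|g|\,|c|$. This rule is convex in the multipliers for
fixed $c$, but not jointly convex. In the example, $\lambda_1=1$, $\lambda_2=0$,
$u=-c$ is an $L^2$-certificate for every $c$.
\item Require $u=0$ on $\{g=0\}$ and $\|u\|_2\le\lambda_1$. This condition is jointly
convex, but not pointwise. In the example, it is satisfied for every $c$ by
$\lambda_1=\|c\|_2$, $\lambda_2=0$, $u=-c$.
\end{enumerate}
Thus the exponent $q$, the joint convexity and the pointwise form are all needed in
Theorem~\ref{thm:main}. So is some form of \ref{A2}: the rule which accepts
everything at the single datum of this example, and nothing at any other datum, is
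convex and satisfies \ref{A1}.

\end{document}
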